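# PROFILED FORWARD REGRESSION WITH A HIDDEN INDEX IN ULTRAHIGH DIMENSIONAL PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the sparse partially linear model $Y=X^\top\beta+g(U)+\varepsilon$ when the index $U\in[0,1]^q$ is never observed and must be learned from the $d\ge n$ predictors. The index may have any distribution. We assume that $\varepsilon$ and $X-E(X|U)$ are normal, the latter with an unknown well-conditioned covariance. We also assume that $g$ and each $E(X_j|U)$ are Lipschitz, and that $u\mapsto E(X|U=u)$ multiplies squared distances by a factor of order $D$. For $q\le3$, sparsity $s$ with $s\log d\le n^{1-c}$, and $n^c(d/n)^{1/2}\le D\le d$, the minimax squared error for $\beta$ is shown to be
$$\frac{s\log d}{n}+\frac1D+\min(sh_0^4,h_0^2),\qquad h_0=\Big(\frac{d}{nD^2}\Big)^{1/(4+q)},$$
up to a factor $n^{o(1)}$. A polynomial time version of profiled forward regression attains this rate. Up to the same factor, it retains all relevant variables once every nonzero squared coefficient exceeds the rate. This screening threshold is optimal for models of comparable size if $s=n^{o(1)}$ or if the last two terms dominate.

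*Key words and phrases:* Forward regression, hidden confounding, minimax rate, nonlinear factor model, partially linear model, screening consistency.

## 1. Introduction

In high dimensional regression, a screening method is easily misled by a variable that moves both the response and the predictors. Two versions of this difficulty are well understood: (i) the variable is observed and acts nonlinearly, and (ii) the variable is hidden and acts linearly on the predictors.

The first version leads to the partially linear model
$$Y=X^\top\beta+g(U)+\varepsilon,\tag{1.1}$$
where $X\in\mathbb R^d$, the vector $\beta$ has at most $s$ nonzero entries, and $g$ is unknown. Liang, Wang and Tsai (2012) smoothed $Y$ and every predictor against $U$, and ran the forward regression of Wang (2009) on the residuals. They proved that this profiled forward regression (PFR) is screening consistent when $d\gg n$. For smooth $g$, the squared error rate $s\log d/n$ of the linear model remains attainable; see Han, Ren and Zhu (2017) and Yu, Levine and Cheng (2019). All of these methods need the values of $U$.

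For the second version, Wang (2012) removed estimated linear factors before screening. Related methods appear in Fan, Ke and Wang (2020), Fan, Wang and Zhao (2024) and Xu et al. (2026). Ćevid, Bühlmann and Meinshausen (2020) and Guo, Ćevid and Bühlmann (2022) instead shrink the leading singular values of the design. A linear adjustment, however, can leave nonlinear confounding untouched; see Example 1 below.

Variables such as ancestry or the developmental stage of a cell are both hidden and nonlinear in their effects. The closest work on this case is in econometrics. Auerbach (2022) matches units through network data, Bonhomme, Lamadon and Manresa (2022) replace a continuous latent variable by clusters, and Feng (2020) combines nearest neighbors with local principal components. These papers treat low dimensional targets with strongly informative measurements. To our knowledge, it has not been determined how strongly the predictors must respond to a hidden nonlinear index, or what accuracy is possible when they respond weakly.

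We answer both questions under normality and Lipschitz conditions. Let $U$ have dimension $q$. Let $D$ be the factor by which $u\mapsto E(X|U=u)$ multiplies squared distances; informally, $D$ is the effective number of predictors that respond to $U$. Put
$$r_n=\frac{s\log d}{n}+\frac1D+\min(sh_0^4,h_0^2),\qquad h_0=\Big(\frac d{nD^2}\Big)^{1/(4+q)}.\tag{1.2}$$
Under the conditions of Section 3.1, $r_n$ is the minimax squared error up to a factor $n^{o(1)}$, and it is attained in polynomial time. In particular, suppose that $q\le3$ and $s\log d=n^{o(1)}$. Up to such factors, the rate of the linear model is then attainable if and only if
$$D\ \gtrsim\ \max(n,\ d^{1/2}n^{q/8}).$$
When $d$ is large, a vanishing fraction of the predictors can thus take the place of the index.

The quantity $h_0$ has a simple interpretation. A region of diameter $h$ holds about $nh^q$ observations, whose means have variance of order $Dh^2$. Principal components detect this variation when $Dh^2$ exceeds $\{d/(nh^q)\}^{1/2}$, the threshold familiar from Baik, Ben Arous and Péché (2005). Equality gives $h=h_0$. We reach this resolution by recursive spectral clustering with rapidly decreasing branching numbers. We then group fresh observations by a randomized rule, which limits the bias caused by using the same predictors for grouping and for regression. Finally, we show that confounding just below the scale $h_0$ can be made invisible to every procedure.

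Section 2 describes the algorithm and Section 3 gives its properties and the lower bounds. Section 4 contains examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Profiled Forward Regression with a Hidden Index

### 2.1. Model and notations

Let $(Y_i,X_i,U_i)$, $1\le i\le n$, be independent copies of $(Y,X,U)$ from (1.1), with $U\in[0,1]^q$. Only $(Y_i,X_i)$ is observed. We take $n$ even and divide the sample into halves $I_1$ and $I_2$. Write
$$G(u)=(G_1(u),\dots,G_d(u))^\top=E(X|U=u),\qquad Z=G(U),\qquad V=X-Z.$$
The true model is $\mathcal M_T=\{j:\beta_j\ne0\}$, and $\beta_{\min}=\min_{j\in\mathcal M_T}|\beta_j|$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\|\cdot\|$ is the Euclidean norm. For a set $A$ of observations, $\bar X_A$, $\bar Z_A$ and $\bar V_A$ denote averages over $A$. The algorithm uses the quantities
$$h=\max(h_0,n^{-1/4}),\quad J=\lceil h^{-q}\rceil,\quad \omega=\exp\{(\log\log n)^3\},\quad T=\omega Dh^2,\quad k=\lceil s\log^2n\rceil .$$
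Note that $\omega=n^{o(1)}$.

### 2.2. Profiled responses and predictors

We first define how a cell $A\subset I_1$ is split into at most $b\ge2$ parts. If $|A|\le b$, it is split into singletons. Otherwise, consider the quadratic form $x\mapsto\|\sum_{i\in A}x_iX_i\|^2$ on the vectors $x\in\mathbb R^A$ whose entries sum to zero. Let $\mu_1\ge\dots\ge\mu_{|A|-1}$ be its eigenvalues, with orthonormal eigenvectors $v_1,v_2,\dots$. Represent observation $i$ by the point
$$\big((\mu_j-\mu_b)^{1/2}v_{ji}\big)_{1\le j<b}.\tag{2.1}$$
Partition these points into at most $b$ groups, with a within-group sum of squares at most an absolute constant times the smallest possible. Such a partition can be found in polynomial time (Jain and Vazirani (2001)).

Next, given a partition $\mathcal P$ of $I_1$, we label the second half of the sample. Let $\hat\tau$ be the minimum of $\|X_i-X_{i'}\|^2/2$ over distinct $i,i'\in I_1$. For $B\in\mathcal P$, set $\eta_B=(d/|B|)^{1/2}\log^2n$ and
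$$S_B(x)=\|x-\bar X_B\|^2-\frac{\hat\tau}{|B|}+\eta_B,\qquad p_B(x)=\frac{\exp\{-S_B(x)/T\}}{\sum_{B'\in\mathcal P}\exp\{-S_{B'}(x)/T\}}.\tag{2.2}$$
Each $i\in I_2$ independently receives label $B$ with probability $p_B(X_i)$.

Observations with the same label are paired in the order of their subscripts, leaving at most one unpaired per label. A pair $(i,i')$ contributes the profiled response $(Y_i-Y_{i'})/\sqrt2$ and the profiled predictor $(X_i-X_{i'})/\sqrt2$. Stacking these gives $\widehat{\mathbb Y}$ and $\widehat{\mathbb X}$. With $\widehat{\mathbb Z}$, $\widehat{\mathbb V}$, $\hat g$ and $\hat\varepsilon$ formed in the same way,
$$\widehat{\mathbb Y}=\widehat{\mathbb X}\beta+\hat g+\hat\varepsilon,\qquad \widehat{\mathbb X}=\widehat{\mathbb Z}+\widehat{\mathbb V}.\tag{2.3}$$

### 2.3. The algorithm

**Step (1)** (*Clustering*). Let $\mathcal P_0=\{I_1\}$ and $L=\lceil\log_2\log_2J\rceil$. For $l=1,\dots,L$, obtain $\mathcal P_l$ by splitting every cell of $\mathcal P_{l-1}$ into at most $b_l=\lceil J^{2^{-l}}\rceil$ parts.

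**Step (2)** (*Profiling*). Label and pair the observations in $I_2$ using $\mathcal P=\mathcal P_L$, and form $\widehat{\mathbb Y}$ and $\widehat{\mathbb X}$.

**Step (3)** (*Forward Regression*). Start from the empty model. At each of $k$ steps, add the column of $\widehat{\mathbb X}$ that most reduces the residual sum of squares of $\widehat{\mathbb Y}$. Return the final model $\mathcal M^{(k)}$ and its least squares estimate $\hat\beta$.

The running time is polynomial in $n$ and $d$.

Recursive splitting by principal components goes back at least to Boley (1998). The branching numbers $J^{1/2},J^{1/4},\dots$ are what make it rate optimal here. They keep the noise per observation near $(dJ/n)^{1/2}$ at every level. For $J$ clusters with no geometric structure, this level is believed to be out of reach of polynomial time methods (Even, Giraud and Verzelen (2024)). The rule (2.2) is an exponential mechanism (McSherry and Talwar (2007)), and the use of such randomization against selection bias follows Dwork et al. (2015). Profiling by differences is standard when $U$ is observed; see Han, Ren and Zhu (2017).

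## 3. Theoretical Properties

### 3.1. The technical conditions

Fix an integer $q\ge1$ and constants $K\ge1$ and $0<c_0\le1/4$. The quantities $d$, $s\ge1$ and $D$ may vary with $n$.

(C1) (*Normality*) $U$, $V$ and $\varepsilon$ are independent. The error is $N(0,\sigma^2)$ with $\sigma\le K$. The vector $V$ is $N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.

(C2) (*Regression Coefficients*) $\beta$ is $s$-sparse and $\|\beta\|\le n$.

(C3) (*Smoothness*) The functions $g,G_1,\dots,G_d$ are $K$-Lipschitz.

(C4) (*Strength of the Index*) For all $u,u'\in[0,1]^q$,
$$D^{1/2}\|u-u'\|\le\|G(u)-G(u')\|\le KD^{1/2}\|u-u'\|.$$

(C5) (*Divergence Speeds*) $d\ge n$, $\ s\log d\le n^{1-c_0}$, $\ n^{c_0}(d/n)^{1/2}\le D\le d$, and $nh^q\ge n^{c_0}$.

Let $\mathcal C_n$ be the class of models satisfying (C1)–(C4). The distribution of $U$ is unrestricted and $\Sigma$ is unknown. No derivatives or curvature bounds are required of $G$. The last inequality in (C5) is automatic for $q\le3$, because $h\ge n^{-1/4}$. For larger $q$ it restricts $D$ from above.

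Below, $C$ and $c$ are positive constants that depend only on $q$, $K$ and $c_0$.

### 3.2. The profiled consistency

Let $\delta_n=(k\log d/n)^{1/2}$.

**Theorem 1.** *Under* (C1)–(C5), *with probability tending to one uniformly over $\mathcal C_n$, the following hold for all $j$ and all $2k$-sparse unit vectors $w$:*
$$n^{-1}\sum_{\text{pairs }(i,i')}\|U_i-U_{i'}\|^2\le\omega h^2\log^2n,\tag{3.1}$$
$$n^{-1}|\hat g^\top\widehat{\mathbb V}w|\le(D^{-1/2}+\delta_n)\log^2n,\tag{3.2}$$
$$\|\widehat{\mathbb X}w\|^2\ge cn,\qquad\|\widehat{\mathbb X}_j\|^2\le Cn.\tag{3.3}$$

Inequality (3.1) says that paired observations have nearby hidden indices. The other two address a difficulty that is absent when $U$ is observed. Since the pairs are chosen by looking at $X$, pairing could correlate $V$ with $g(U)$, or remove the variation of $X$ that identifies $\beta$. By (3.2) and (3.3), both effects are small.

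### 3.3. Screening consistency

**Theorem 2.** *Under* (C1)–(C5),
$$\inf_{\mathcal C_n}P\big(\|\hat\beta-\beta\|^2\le\omega^3r_n\big)\to1.$$
*Consequently, $P(\mathcal M_T\subset\mathcal M^{(k)})\to1$ uniformly over the models in $\mathcal C_n$ with $\beta_{\min}^2>\omega^3r_n$.*

**Remark 1.** The algorithm takes $q$, $s$ and $D$ as inputs. If $\operatorname{tr}\operatorname{var}(U)\ge1/K$, then $D$ need not be known. Theorems 1 and 2 remain true when the algorithm uses $\hat D=(\mu_1-\hat\tau)/n$, where $\mu_1$ is the largest eigenvalue in Section 2.2 for $A=I_1$.

### 3.4. Minimax optimality

Let $r_n'=r_n$ if $s\log d/n\le r_n/2$, and let $r_n'=r_n/s$ otherwise.

**Theorem 3.** *Assume* (C5), *and let $K$ exceed a constant that depends only on $q$.*

(a) *Every estimator $\tilde\beta$ based on the $(Y_i,X_i)$ satisfies*
$$\sup_{\mathcal C_n}P\Big(\|\tilde\beta-\beta\|^2\ge\frac{r_n}{\log^{19}n}\Big)\ge\frac12-o(1).$$

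(b) *Let $t=n^{o(1)}$ be a positive integer, and let $\widetilde{\mathcal M}$ be any screening rule that retains at most $st$ predictors. Then some model in $\mathcal C_n$ with $\beta_{\min}^2\ge r_n'/(t\log^{19}n)$ has*
$$P(\mathcal M_T\not\subset\widetilde{\mathcal M})\ge\frac12-o(1).$$

No computational restriction is imposed in Theorem 3. Together, Theorems 2 and 3(a) identify the minimax rate up to $n^{o(1)}$. Part (b) shows that the signal condition in Theorem 2 is optimal in the same sense whenever the hidden index is the dominant source of error, and also whenever $s=n^{o(1)}$. In the remaining case the two screening thresholds differ by a factor $s$, which comes only from the linear model term in (1.2).

## 4. Examples

The following examples are analytical; we report no simulations.

**Example 1.** (Failure of Linear Adjustment) Let $U$ be uniform on $[0,1]$, with $\Sigma=I$ and $\beta=0$. Take $G_j(u)=u$ for $j\ge2$, and $G_1(u)=g(u)=(u-1/2)^2$. Then $X_1$ is uncorrelated with $U$ and with every other predictor. Removing the linear factor, even exactly, leaves $\operatorname{cov}(X_1,Y)=1/180$, so $X_1$ appears relevant. Conditions (C3) and (C4) hold with $D=d-1$, and Theorem 2 applies.

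**Example 2.** (Pervasive Index) Let $q\le3$ and $D\asymp d\ge n$. Then $1/D=O(1/n)$ and $h_0^4=O(n^{-8/7})$. Hence $r_n\asymp s\log d/n$, and hiding the index costs at most a factor $n^{o(1)}$.

**Example 3.** (Weak Index) Let $q=1$, $d=n^2$, $s=n^{o(1)}$ and $D=n^\gamma$ with $1/2<\gamma\le2$. The minimax squared error is
$$n^{-\min\{1,\ 4(2\gamma-1)/5\}+o(1)}.$$
The rate of the linear model is attainable exactly when $\gamma\ge9/8$. At $\gamma=1$, the best possible exponent is $4/5$.

## 5. Conclusion

We have shown that profiled forward regression can be carried out without observing the variable that is profiled out, and we have determined the cost up to a factor $n^{o(1)}$. The cost has two parts. The term $1/D$ is already present under linear confounding, and reflects the unknown covariance of $V$. The term $\min(sh_0^4,h_0^2)$ comes from nonlinear variation at scales that the predictors cannot resolve.

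Three questions remain. The first is to remove the normality of $V$, which enters through concentration and integration by parts. The second is whether the rate improves when $U$ has a density bounded away from zero, since our lower bound uses an irregular distribution. The third is to adapt to an unknown $q$ and to construct confidence intervals.

## Appendix

### Appendix A. Technical Lemmas

Lemmas A.1–A.4 are used for Theorem 1, and Lemma A.5 for Theorem 3. Throughout, $n$ is large. Standard bounds on nets, sub-Gaussian sums and norms of random matrices are as in Vershynin (2018, Chapters 2 and 4). Since $h_0\le h\le1$ and $d\ge n$,
$$Dh^2\ge(dh^{-q}/n)^{1/2}\ge(d/n)^{1/2}\ge1.\tag{A.1}$$
Put $\tau=\operatorname{tr}\Sigma$, and let $\nu_a=C(da)^{1/2}\log n$ for a large constant $C$.

**Lemma A.1.** *With probability tending to one, the following hold for every nonempty $A\subset I_1$, every unit vector $x\in\mathbb R^A$, and every $2k$-sparse unit vector $w$:*
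$$\Big|\,\big\|\textstyle\sum_ix_iV_i\big\|^2-\tau\Big|\le\nu_{|A|},\tag{A.2}$$
$$\tfrac12\big\|\textstyle\sum_ix_iZ_i\big\|^2-\nu_{|A|}\le\big\|\sum_ix_iX_i\big\|^2-\tau\le2\big\|\sum_ix_iZ_i\big\|^2+\nu_{|A|},\tag{A.3}$$
$$|w^\top\Sigma\bar V_A|\le C(\log n+k\log d/|A|)^{1/2}.\tag{A.4}$$
*On the same event, $|\hat\tau-\tau|\le\nu_2+CDh^2$.*

**Proof.** Condition on the $U_i$ and fix $A$ with $|A|=a$. There are at most $n^a$ such sets.

For fixed $x$, the vector $\sum x_iV_i$ is $N(0,\Sigma)$. Its squared norm is within $C\{(dy)^{1/2}+y\}$ of $\tau$ with probability at least $1-2e^{-y}$ (Laurent and Massart (2000)). Take $y=10a\log n$, use a $1/4$-net with $9^a$ points, and sum over $A$. Since $a\le d$, this proves (A.2).

Project the vectors $V_i$, $i\in A$, onto the span of the $Z_i$, $i\in A$. This gives a Gaussian matrix with $a$ independent rows and at most $a$ columns. Its operator norm is at most $C(a\log n)^{1/2}$, except with probability $n^{-2a}$. Hence
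$$2\big|\big\langle\textstyle\sum x_iZ_i,\sum x_iV_i\big\rangle\big|\le\frac12\big\|\sum x_iZ_i\big\|^2+Ca\log n,$$
and (A.3) follows after enlarging the constant in $\nu_a$.

The variable $w^\top\Sigma\bar V_A$ is centered normal with variance at most $K^3/a$. A union bound over $A$ and over a $1/2$-net on each support, with at most $(5d)^{2k}$ points in all, gives (A.4).

Finally, apply (A.3) with $x=(1,-1)/\sqrt2$. By the pigeonhole principle, some pair in $I_1$ has $\|U_i-U_{i'}\|\le Cn^{-1/q}\le Ch$. The bound on $\hat\tau$ follows from (C4). $\square$

For a cell $A$, let $\mathrm{SS}(A)=\sum_{i\in A}\|Z_i-\bar Z_A\|^2$. The *cost* of a partition is the sum of $\mathrm{SS}$ over its cells.

**Lemma A.2.** *On the event of Lemma A.1, for every $A\subset I_1$ and $b\ge2$, the split of $A$ in Section 2.2 has cost at most*
$$C\big\{(\log n/b)^{2/q}\,\mathrm{SS}(A)+b\,\nu_{|A|}\big\}.$$

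**Proof.** We may assume $|A|>b$. Let $O$ be the smallest cost of a partition of $A$ into at most $\lceil b/2\rceil$ cells. We first show that
$$O\le C(\log n/b)^{2/q}\,\mathrm{SS}(A).\tag{A.5}$$
This is trivial if $b<4\log n$, so assume otherwise. A sum of squares about a mean can be written in terms of pairwise distances. By (C4), it therefore suffices to prove (A.5) for the points $U_i$ in place of $Z_i$.

Let $\rho^2=|A|^{-1}\sum_{i\in A}\|U_i-\bar U_A\|^2$. Every point lies within $n^{1/2}\rho$ of $\bar U_A$. Divide the points among the ball of radius $\rho$ about $\bar U_A$ and the shells with radii in $(2^{m-1}\rho,2^m\rho]$, $m\ge1$. This uses at most $2\log n$ sets. Cut each set by a grid into at most $b/(4\log n)$ pieces. The piece containing $U_i$ has squared diameter at most $C(\log n/b)^{2/q}(\rho^2+\|U_i-\bar U_A\|^2)$. Summing over $i$ proves (A.5).

Now work on the space of vectors in $\mathbb R^A$ with zero sum. Let $M$ and $W$ be the operators of the forms $\|\sum x_iZ_i\|^2$ and $\|\sum x_iX_i\|^2-\tau\|x\|^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, and write $\nu=\nu_{|A|}$. By (A.3),
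$$M/2-\nu I\preceq W\preceq2M+\nu I.$$
Put $\widehat W=\sum_{j<b}(\mu_j-\mu_b)v_jv_j^\top$. The eigenvalues of $W-\widehat W$ are $\min(\mu_j,\mu_b)-\tau$, and they lie in $[-\nu,2\lambda_b+\nu]$. Thus
$$\widehat W\preceq2M+2\nu I,\qquad M\preceq2\widehat W+4(\lambda_b+\nu)I.\tag{A.6}$$

For a partition of $A$, let $Q$ be the projection onto the vectors that sum to zero in each cell. The cost of the partition is $\operatorname{tr}(QM)$, and the within-group sum of squares of the points (2.1) is $\operatorname{tr}(Q\widehat W)$. The projection $Q^*$ of a partition attaining $O$ has codimension less than $\lceil b/2\rceil$. Hence $\sum_{j\ge\lceil b/2\rceil}\lambda_j\le O$, and in particular $b\lambda_b\le2O$.

We use the following fact. Suppose that $M_1,M_2\succeq0$, $\operatorname{rank}M_1<b$, and $M_1\preceq M_2+aI$ with $a\ge0$. Then
$$\operatorname{tr}(QM_1)\le\operatorname{tr}(QM_2)+ba.$$
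Indeed, the projection $\Pi$ onto the range of $QM_1Q$ has rank less than $b$, and satisfies $\Pi\preceq Q$ and $\operatorname{tr}(\Pi M_1)=\operatorname{tr}(QM_1)$.

Apply this fact to (A.6), first with $M_1=\widehat W$, and then with $M_1$ the part of $M$ belonging to its $b-1$ largest eigenvalues. For every $Q$ we obtain
$$\operatorname{tr}(Q\widehat W)\le2\operatorname{tr}(QM)+2b\nu,\qquad\operatorname{tr}(QM)\le2\operatorname{tr}(Q\widehat W)+9O+4b\nu.$$
The computed partition has $\operatorname{tr}(Q\widehat W)\le C\operatorname{tr}(Q^*\widehat W)\le C(O+b\nu)$. The lemma now follows from (A.5). $\square$

**Lemma A.3.** *We have $|\mathcal P_L|\le CJ\log n=o(n)$. On the event of Lemma A.1, the cost of $\mathcal P_L$ is at most $\exp\{C(\log\log n)^2\}\,nDh^2$.*

**Proof.** Since $J^{2^{-l}}\le b_l\le2J^{2^{-l}}$, we have $|\mathcal P_l|\le2^lJ^{1-2^{-l}}$. Also $2^L\le C\log n$, so (C5) gives the first claim. Moreover,
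$$b_l|\mathcal P_{l-1}|^{1/2}\le2^{l+1}J^{1/2},\qquad\prod_{l\le L}b_l\ge J^{1-2^{-L}}\ge J/2.$$
The Cauchy–Schwarz inequality and (A.1) give
$$b_l\sum_{A\in\mathcal P_{l-1}}\nu_{|A|}\le C(dnJ)^{1/2}\log^2n\le CnDh^2\log^2n.$$
Let $E_l$ be the cost of $\mathcal P_l$. By Lemma A.2,
$$E_l\le C\log^2n\,\big(b_l^{-2/q}E_{l-1}+nDh^2\big).$$
Since $E_0\le CnD$, iteration yields $E_L\le(C\log^2n)^L(CnDJ^{-2/q}+LnDh^2)$. Finally, $J^{-2/q}\le h^2$ and $L\le C\log\log n$. $\square$

Let $E_1$ and $P_1$ denote expectation and probability given the first half of the sample, including its hidden indices. Let $(U,X)$ be a fresh observation, labeled by (2.2). For $B\in\mathcal P_L$, put
$$F_B=\|G(U)-\bar Z_B\|^2+\eta_B,\qquad\Delta=E_1\sum_Bp_B(X)F_B.$$

**Lemma A.4.** *With probability tending to one, $\Delta\le CT\log n$.*

**Proof.** We work on the event of Lemma A.1.

*Step 1: the best cell.* Let $f(u)=\min_B\{\|G(u)-\bar Z_B\|^2+\eta_B\}$, and let $\bar f$ be the average of $f(U_i)$ over $I_1$. We have $\sum_B|B|\eta_B\le(dn|\mathcal P_L|)^{1/2}\log^2n$. Lemma A.3 and (A.1) therefore give
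$$\bar f\le\exp\{C(\log\log n)^2\}Dh^2.$$

Consider the dyadic cubes with side $2^{-m}$, $0\le m\le m_0$, where $h/2<2^{-m_0}\le h$. Call a cube heavy if its probability under the law of $U$ is at least $\log^2n/n$. By the Chernoff bound, with probability tending to one, every heavy cube has empirical frequency in $I_1$ at least half of its probability.

Let $\rho(u)$ be the side of the smallest heavy cube containing $u$. For $m<m_0$, the event $\rho(U)=2^{-m}$ has probability at most $2^{(m+1)q}\log^2n/n$. Since $nh^2\ge n^{1/2}$ and $nh^q\ge n^{c_0}$,
$$E\rho(U)^2\le h^2+C\max(1,h^{2-q})\log^3n/n\le2h^2.$$
For $u'$ in that cube, $f(u)\le2f(u')+CD\rho(u)^2$. Average over the sample points $u'$ in the cube, integrate over $u$, and sum over the $m_0+1$ possible sides. This gives
$$E_1f(U)\le4(m_0+1)\bar f+CDh^2\le T.\tag{A.7}$$

*Step 2: the scores.* Expanding the square in (2.2),
$$S_B(X)-\|V\|^2-F_B=2\langle Z-\bar Z_B,V-\bar V_B\rangle-2\langle V,\bar V_B\rangle+\big(\|\bar V_B\|^2-\hat\tau/|B|\big).$$
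By Lemma A.1, the last term is at most $\eta_B/4+T$ in absolute value. With $0/0=0$, define
$$R_1=\max_{\emptyset\ne A\subset I_1}\frac{\langle Z-\bar Z_A,\bar V_A\rangle^2}{\|Z-\bar Z_A\|^2},\qquad R_2=\max_B\frac{\langle Z-\bar Z_B,V\rangle^2}{\|Z-\bar Z_B\|^2},$$
$$R_3=\max_B\big(2|\langle V,\bar V_B\rangle|-\eta_B/4\big)_+,\qquad R=4R_1+4R_2+R_3+T.$$
Then, for every $B$,
$$\big|S_B(X)-\|V\|^2-F_B\big|\le F_B/2+R.\tag{A.8}$$

Given all the indices, each ratio in $R_1$ is the square of a centered normal variable with variance at most $K/|A|$. A union bound gives $ER_1\le C\log n$. Hence $E_1R_1\le\log^2n$ with probability tending to one. Similarly, $E_1R_2\le C\log n$.

By (A.2), the conditional variance of $\langle V,\bar V_B\rangle$ is at most $C\eta_B^2/\log^3n$. Hence $E_1R_3\le C\sum_B\eta_B\exp(-c\log^3n)$. This is at most $T$, since $\eta_B\le n^{1/2}T$ by (A.1). As $T\ge\omega$, we conclude that $E_1R\le CT$.

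*Step 3: conclusion.* The entropy of the label is at most $\log n$, so
$$\sum_Bp_B(X)S_B(X)\le\min_BS_B(X)+T\log n.$$
With (A.8), this gives $\sum_Bp_B(X)F_B\le3f(U)+4R+2T\log n$. Take expectations and use (A.7). $\square$

Let $\phi$ be the standard normal density.

**Lemma A.5.** *Let $\mu\in\mathbb R^p$ and $p\sigma_1^4\le1/16$. Consider two mixtures of $N\{\xi\mu,(1+\sigma_1^2\xi^2)I_p\}$ over $\xi$. In the first, $\xi$ is standard normal. In the second, $\xi$ lies on a translate of $(\log n)^{-1}\mathbb Z$, with masses proportional to $\phi$. Their total variation distance is at most $Cn^{-6}\exp(\|\mu\|^2)$.*

**Proof.** Let $f_x(\xi)$ be $\phi(\xi)$ times the conditional density at $x$, and put $\varsigma=1+\sigma_1^2\xi^2$. On the strip $|\operatorname{Im}\xi|\le1$ we have $\operatorname{Re}\varsigma\ge3/4$. Thus $f_x$ is analytic there, and it has Gaussian decay. For $\xi=y\pm\mathrm i$ with $y$ real, completing the square gives
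$$\int|f_x(\xi)|\,dx=|\phi(\xi)|\Big(\frac{|\varsigma|}{\operatorname{Re}\varsigma}\Big)^{p/2}\exp\Big(\frac{\|\mu\|^2}{2\operatorname{Re}\varsigma}\Big)\le C\exp\Big(-\frac{y^2}2+4p\sigma_1^4y^2+\|\mu\|^2\Big).$$
The integral of the right side over $y$ is at most $C\exp(\|\mu\|^2)$.

By Poisson summation, the difference between $(\log n)^{-1}\sum_{\xi\in\text{lattice}}f_x(\xi)$ and $\int f_x(\xi)d\xi$ is at most
$$\sum_{m\ne0}\Big|\int f_x(\xi)\exp(2\pi\mathrm i\,m\xi\log n)\,d\xi\Big|$$
in absolute value. Shift the $m$th contour to $\operatorname{Im}\xi=\operatorname{sign}(m)$, which produces the factor $n^{-2\pi|m|}$. Integrating over $x$ bounds the $L_1$ distance by $Cn^{-2\pi}\exp(\|\mu\|^2)$. Normalizing the lattice sum to a probability density at most doubles this distance. $\square$

### Appendix B. Proofs of the Theorems

**Proof of Theorem 1.** Condition on a first half for which Lemmas A.1, A.3 and A.4 hold. There are at least $(n/2-|\mathcal P_L|)/2\ge n/5$ pairs. Given the labels, the pairs are independent. The two members of a pair with label $B$ are independent draws from the law of $(U,X)$ given that label. Inside expectations, $B$ denotes the random label of a fresh observation.

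*Proof of* (3.1). By (C4),
$$E_1\operatorname{tr}\operatorname{var}(U|B)\le D^{-1}E_1\operatorname{tr}\operatorname{var}(Z|B)\le\Delta/D.\tag{B.1}$$
The left side of (3.1) therefore has conditional mean at most $\Delta/D\le C\omega h^2\log n$. Markov's inequality gives (3.1).

*Sensitivity of the labels.* For a $2k$-sparse unit vector $w$, write $\partial_w=(\Sigma w)^\top\nabla$. From (2.2),
$$\partial_wp_B(x)=\frac2Tp_B(x)\sum_{B'}p_{B'}(x)\,w^\top\Sigma(\bar X_B-\bar X_{B'}).$$
Since $d\ge n$, (A.4) gives $|w^\top\Sigma\bar V_B|\le C(\eta_B^{1/2}+\delta_n\eta_B)$. Hence $|w^\top\Sigma(\bar X_B-Z)|\le CH_B$, where $H_B=F_B^{1/2}+\delta_nF_B$. Uniformly in $w$, it follows that
$$|\partial_wp_B(X)|\le\frac CTp_B(X)\Big\{H_B+\sum_{B'}p_{B'}(X)H_{B'}\Big\}.\tag{B.2}$$

*Proof of* (3.2). Let $g_B=E_1\{g(U)|B\}$. Gaussian integration by parts in $V$, with $U$ held fixed, gives for each cell $B$
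$$P_1(B)\operatorname{cov}\{w^\top V,g(U)|B\}=E_1\big[w^\top V\{g(U)-g_B\}p_B(X)\big]=E_1\big[\{g(U)-g_B\}\partial_wp_B(X)\big].$$
By (C3) and (B.1), $|g(U)-g_B|\le C$ and $E_1\{g(U)-g_B\}^2\le C\Delta/D$. Insert (B.2) and sum over cells. Use the Cauchy–Schwarz inequality for the terms $F^{1/2}$, and boundedness for the terms $\delta_nF$. This yields
$$E_1\sup_w\big|\operatorname{cov}\{w^\top V,g(U)|B\}\big|\le\frac{C\Delta}T(D^{-1/2}+\delta_n)\le C(D^{-1/2}+\delta_n)\log n.$$
Given the labels, the mean of $\hat g^\top\widehat{\mathbb V}w$ is the sum of these covariances over the pairs. By Markov's inequality, its largest absolute value over $w$ is $o_p\{n(D^{-1/2}+\delta_n)\log^2n\}$.

With probability at least $1-1/n$, no label with $P_1(B)<n^{-3}$ occurs. For every other label,
$$P_1(|w^\top V|>y\mid B)\le2n^3\exp\{-y^2/(2K)\}.$$
Given such labels, $\hat g^\top\widehat{\mathbb V}w$ is thus a sum of independent terms with sub-Gaussian norm at most $C(\log n)^{1/2}$. It is linear in $w$. A $1/2$-net bounds its deviation from the mean by $Cn\delta_n(\log n)^{1/2}$ for all $w$, with probability tending to one. This proves (3.2).

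*Proof of* (3.3). The entries of $\widehat{\mathbb Z}$ are bounded by (C3), and $\|\widehat{\mathbb V}_j\|^2\le\sum_{i\in I_2}V_{ij}^2$. Since $\log d=o(n)$, the bound on the columns follows.

For the lower bound, fix $w$. Write $V=V^\circ+\xi\,\Sigma w/(w^\top\Sigma w)^{1/2}$, where $\xi=w^\top V/(w^\top\Sigma w)^{1/2}$ is standard normal and independent of $V^\circ$. Obtain $X'$ from $X$ by replacing $\xi$ with an independent copy $\xi'$. For smooth $f$ we have $E|f(\xi)-f(\xi')|\le(\pi/2)^{1/2}E|f'(\xi)|$ (Pisier (1986)). With (B.2) and Lemma A.4, this gives
$$E_1\sum_B|p_B(X)-p_B(X')|\le\frac CT(\Delta^{1/2}+\delta_n\Delta)=o(1).$$
Given $(U,X')$, the variable $w^\top X$ is normal with variance at least $1/K$. Hence, for any numbers $a_B$ and any $\epsilon>0$,
$$P_1(|w^\top X-a_B|\le\epsilon)\le E_1\sum_Bp_B(X')I(|w^\top X-a_B|\le\epsilon)+o(1)\le K^{1/2}\epsilon+o(1).$$
Take $\epsilon=K^{-1/2}/200$, and let $\pi_B=\sup_aP_1(|w^\top X-a|\le\epsilon\mid B)$. Then $E_1\pi_B\le1/100$.

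A pair with label $B$ has $|w^\top(X_i-X_{i'})|\le\epsilon$ with conditional probability at most $\pi_B$. Apply Hoeffding's inequality first to the labels and then to the pairs. Except with probability $2e^{-cn}$, at most $n/10$ pairs satisfy this inequality. In that case $\|\widehat{\mathbb X}w\|^2\ge n\epsilon^2/20$.

Take a union bound over a $1/n$-net on each support. These nets have at most $(3nd)^{2k}=e^{o(n)}$ points in all. Moving to the nearest net point changes $\|\widehat{\mathbb X}w\|$ by at most $C(kn)^{1/2}/n\le C$. This proves (3.3). $\square$

**Proof of Theorem 2.** We work on the event of Theorem 1. The first step is the usual contraction argument for greedy least squares; see Das and Kempe (2011) and Zhang (2011).

Let $\beta^{(m)}$ and $R^{(m)}$ be the estimate and the residual after $m\le k$ steps. Put $e_m=\|R^{(m)}\|^2-\|\hat g+\hat\varepsilon\|^2$ and $\gamma=\beta-\beta^{(m)}$. The vector $\gamma$ is $2k$-sparse, and $R^{(m)}$ is orthogonal to the selected columns. By (3.3),
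$$e_m=2\gamma^\top\widehat{\mathbb X}^\top R^{(m)}-\|\widehat{\mathbb X}\gamma\|^2\le2s^{1/2}\|\gamma\|\max_j|\widehat{\mathbb X}_j^\top R^{(m)}|-cn\|\gamma\|^2\le\frac{s}{cn}\max_j|\widehat{\mathbb X}_j^\top R^{(m)}|^2.$$
Adding column $j$ reduces the residual sum of squares by at least $|\widehat{\mathbb X}_j^\top R^{(m)}|^2/\|\widehat{\mathbb X}_j\|^2$. Thus $e_m$ is nonincreasing, and $e_{m+1}\le(1-c/s)e_m$ whenever $e_m>0$. By (C2) and (3.3), $e_0\le\|\widehat{\mathbb Y}\|^2\le Cn^4$ with probability tending to one. Since $k\ge s\log^2n$, we get $e_k\le1$.

For $\gamma=\hat\beta-\beta$, this means
$$\|\widehat{\mathbb X}\gamma\|^2\le1+2\hat\varepsilon^\top\widehat{\mathbb X}\gamma+2\hat g^\top\widehat{\mathbb X}\gamma.\tag{B.3}$$
The labels do not use the responses, so $\hat\varepsilon$ is $N(0,\sigma^2I)$ given $\widehat{\mathbb X}$. A chi-squared bound over all supports of size $2k$ gives $|\hat\varepsilon^\top\widehat{\mathbb X}\gamma|\le Cn^{1/2}\delta_n\|\widehat{\mathbb X}\gamma\|$ with probability tending to one.

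Let $\rho=\omega h^2\log^2n$. By (3.1) and (C3), $\|\hat g\|^2\le Cn\rho$ and $|\hat g^\top\widehat{\mathbb Z}_j|\le Cn\rho$ for all $j$. Together with (2.3) and (3.2), this gives
$$|\hat g^\top\widehat{\mathbb X}\gamma|\le C\min\Big[(n\rho)^{1/2}\|\widehat{\mathbb X}\gamma\|,\ n\|\gamma\|\big\{k^{1/2}\rho+(D^{-1/2}+\delta_n)\log^2n\big\}\Big].$$
Substitute these bounds in (B.3) and use $cn\|\gamma\|^2\le\|\widehat{\mathbb X}\gamma\|^2$. We obtain
$$\|\hat\beta-\beta\|^2\le C\big\{(\delta_n^2+D^{-1})\log^4n+\min(k\rho^2,\rho)\big\}.$$
Since $\min(sh^4,h^2)\le\min(sh_0^4,h_0^2)+s/n$, the right side is at most $C\omega^2r_n\log^6n\le\omega^3r_n$.

If a relevant predictor is omitted, then $\|\hat\beta-\beta\|\ge\beta_{\min}$. The screening statement follows. $\square$

**Proof of Remark 1.** Use the notation of Lemma A.2 with $A=I_1$. By (C4) and the law of large numbers, $\operatorname{tr}M\asymp nD$ with probability tending to one. A grid with a sufficiently large constant number of cubes then has cost at most $\operatorname{tr}M/2$, so $\lambda_1\asymp nD$. By (C5) and Lemma A.1, both $\nu_n$ and $|\hat\tau-\tau|$ are $o(nD)$. Hence (A.3) gives $\hat D\asymp D$.

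The quantities $h$, $J$ and $T$ thus change only by bounded factors. The probability bounds for the first half in Lemmas A.1 and A.4 hold simultaneously for all partitions, and the remaining arguments condition on that half. The proofs therefore apply unchanged. $\square$

**Proof of Theorem 3.** Put $\lambda=\log n$. Divide the predictors into a first block of size $d_1=\lfloor d/2\rfloor$ and a second block containing the rest. Let $a_1,\dots,a_q$ be orthonormal vectors supported on the first block, with entries at most $Cd^{-1/2}$ in absolute value. Let $e_j$ be the $j$th coordinate vector. For part (a) we take $t=1$. There are three cases, according to which term of $r_n$ is large.

*Case 1: $s\log d/n>r_n/2$.* Let $U$ be constant, and take $G(u)=D^{1/2}\sum_mu_ma_m$, $g=0$, $\Sigma=I$ and $\sigma=1$. Let $S$ be a uniformly chosen subset of the second block, of size $s_0\in\{1,s\}$. Let $\beta$ equal $b=\{\log d/(n\lambda)\}^{1/2}$ on $S$ and zero elsewhere.

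The Kullback–Leibler divergence from the model with $\beta=0$ is $ns_0b^2/2=o(s_0\log d)$. Under that reference model, a list of $st$ predictors contains at least half of $S$ with probability at most
$$2^{s_0}(2st/d)^{s_0/2}\le\exp(-cs_0\log d).$$
By Fano's inequality, the corresponding probability under the true model is at most $\{o(s_0\log d)+\log2\}/(cs_0\log d)=o(1)$.

Taking $s_0=1$ proves (b). Taking $s_0=s$ proves (a), because $\|\tilde\beta-\beta\|^2<sb^2/4$ forces the $s$ largest coordinates of $|\tilde\beta|$ to contain at least half of $S$.

In the other two cases $r_n'=r_n$. There we construct $p=2st$ models, or mixtures of models, indexed by $p$ candidate predictors $j$. Under the $j$th, predictor $j$ is the only relevant candidate, and $\beta_{\min}^2=\beta_j^2\ge cr_n/(t\lambda^{18})$. Moreover, all $p$ laws of the data are within $o(1)$ of a single law in total variation. A list of $st$ predictors then contains $j$ with average probability at most $1/2+o(1)$, which proves (b). Comparing two values of $j$ proves (a).

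*Case 2: $s\log d/n\le r_n/2$ and $1/D\ge r_n/4$.* Let $\xi$ be standard normal and $U=(1/2+\xi/\lambda,1/2,\dots,1/2)^\top$. Clipping $U$ to the cube changes the law of the sample by $o(1)$, so we ignore it. Put $\theta=D^{1/2}/\lambda$. For $j$ in the second block, take
$$G(u)=D^{1/2}\sum_m(u_m-\tfrac12)a_m-\frac\lambda{4\theta}(u_1-\tfrac12)e_j,\qquad g(u)=u_1-\tfrac12,$$
$$\Sigma=I+\frac{a_1e_j^\top+e_ja_1^\top}4-\frac{e_je_j^\top}{16\theta^2},\qquad\beta=\frac{e_j}{4D^{1/2}},\qquad\sigma=1.$$
Conditions (C1)–(C4) hold because $n^{c_0}\le D\le d$. Here $G(U)=\{\theta a_1-e_j/(4\theta)\}\xi$. Hence $(X,Y)$ is centered normal, with
$$\operatorname{var}(X)=I+\theta^2a_1a_1^\top,\qquad\operatorname{cov}(X,Y)=\theta a_1/\lambda.$$
By symmetry, $\operatorname{var}(Y)$ is also free of $j$. The law of the data is thus the same for all $j$, while $\beta_j^2=1/(16D)$.

*Case 3: $s\log d/n\le r_n/2$ and $\min(sh_0^4,h_0^2)\ge r_n/4$.* Now $h_0^4\ge1/n$, so $h=h_0$. It follows that
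$$D^2h^4/d=1/(nh^q),\qquad D^2\le dn^{1-c_0}\le d^{2-c_0}.\tag{B.4}$$
We hide a normal confounder in the offset of a fine lattice. Rapid oscillation is a classical device in deconvolution (Fan (1991)), and lattice Gaussians are used in a related way by Bruna et al. (2021).

(i) *The first block.* Cut $[0,1]^q$ into cubes $Q$ with side $h_1=1/\lceil1/h\rceil$ and centers $u_Q$. Let $\iota=(1,0,\dots,0)^\top\in\mathbb R^q$ and $\chi(x)=\min\{1,(2-4\|x\|_\infty)_+\}$. Define
$$\psi_Q(u)=\iota^\top(u-u_Q)\,\chi\{(u-u_Q)/h_1\},\qquad\psi=\sum_Q\psi_Q,\qquad F(u)=\big(u-\psi(u)\iota,\ (\psi_Q(u))_Q\big).$$
Each $\psi_Q$ vanishes outside the interior of $Q$, and both $\psi$ and $F$ are $C$-Lipschitz. The vector $F(u)-F(u')$ has at most two nonzero entries beyond its first $q$. Hence $\|u-u'\|\le\sqrt3\|F(u)-F(u')\|$.

On the first block, set $G(u)=6(D/d)^{1/2}\Theta F(u)$ and let $V$ be standard normal. Here $\Theta$ has $d_1$ rows and independent standard normal entries. With probability tending to one, every submatrix formed from $q+2$ columns of $\Theta$ has singular values in $[d_1^{1/2}/2,2d_1^{1/2}]$, and all entries are $O\{(\log d)^{1/2}\}$. On this event the first block satisfies (C4). By (B.4), it also satisfies (C3). We mix over $\Theta$.

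(ii) *The index.* For each observation, draw $Q$ uniformly and $\zeta\sim N(0,1)$ independently. Given $\zeta$, draw $\xi$ from the lattice $\lambda^{-1}\{\mathbb Z+\zeta/(4\lambda)\}$, with masses proportional to $\phi$. Set
$$U=u_Q+\frac{h_1\xi}{4\lambda}\,\iota\quad\text{if }|\xi|,|\zeta|\le\lambda,$$
and $U=u_Q$ otherwise. The exceptional event has probability smaller than any power of $n$.

Off that event, $\psi_Q(U)=h_1\xi/(4\lambda)$ and $U-\psi(U)\iota=u_Q$. The first block of $X$ is then
$$m_Q+\xi w_Q+N(0,I_{d_1}).\tag{B.5}$$
The vectors $m_Q$ depend only on the first $q$ columns of $\Theta$. Independently of them, the $w_Q$ are independent $N(0,\sigma_0^2I)$ vectors with $\sigma_0^2\le CDh^2/(d\lambda^2)$. By (B.4),
$$d\sigma_0^4\le C/(nh^q\lambda^4).\tag{B.6}$$

Let $\Lambda$ be the $1$-periodic triangle wave with $\Lambda(x)=x$ for $|x|\le1/4$. Put $z(u)=4\lambda\Lambda\{4\lambda^2\psi(u)/h_1\}$. This function is $(C\lambda^3/h)$-Lipschitz, and $z(U)=\zeta$ off the exceptional event.

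(iii) *The second block and the response.* Let $\alpha^2=\min(sh^2,1)/(t\lambda^{10})$. We choose a covariance matrix $\Gamma$ for the second block, not depending on $j$, and a vector $\gamma_j$ for each candidate $j$. If $s=1$, take $\Gamma=I$, $\gamma_j=\alpha e_j$ and $S_0=\emptyset$.

If $s\ge2$, fix a set $S_0$ of $s-1$ predictors in the second block, disjoint from the $p$ candidates. By choosing random signs, we can find vectors $v_j\in\{\pm(s-1)^{-1/2}\}^{S_0}$ with
$$|v_j^\top v_{j'}|\le C(\lambda/s)^{1/2}\quad(j\ne j'),\qquad\|(v_j)_j\|_{\rm op}\le Ct^{1/2}.$$
Take $\varrho=ct^{-1/2}$, so that $\varrho\|(v_j)_j\|_{\rm op}\le1/2$. For a standard normal vector $N$, add $\varrho v_j^\top N_{S_0}$ to each candidate coordinate $N_j$, and let $\Gamma$ be the covariance of the result. Its eigenvalues lie in $[1/4,9/4]$. Put
$$\gamma_j=\alpha\{e_j-(\varrho+\varrho^{-1})v_j\}.$$
Then $\Gamma\gamma_j$ equals $-\alpha v_j/\varrho$ on $S_0$, equals $-\alpha v_{j'}^\top v_j$ at each candidate $j'\ne j$, and is zero elsewhere.

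In either case, $\ell_j=\Gamma\gamma_j$ satisfies $\|\ell_j\|_\infty\le h\lambda^{-4}$ and $\|\ell_j\|\le\lambda^{-4}$. Let $\kappa=h\lambda^{-4}$. In the $j$th model, the second block has $G(u)=\ell_jz(u)$ and noise covariance $\Gamma-\ell_j\ell_j^\top$, and its noise is independent of the first block. Further, take
$$g=\kappa z,\qquad\beta=\mathbf 1_{S_0}-\kappa\gamma_j,\qquad\sigma^2=1-\kappa^2(1-\gamma_j^\top\Gamma\gamma_j).$$
The Lipschitz constants of $g$ and of the coordinates of $\ell_jz$ are $o(1)$. That of the vector $\ell_jz$ is at most $1/h\le D^{1/2}$, by (A.1). Thus (C1)–(C4) hold with probability tending to one over $\Theta$. The coefficients on $S_0$ are $1+o(1)$, and
$$\beta_{\min}^2=\beta_j^2=\kappa^2\alpha^2=\frac{\min(sh^4,h^2)}{t\lambda^{18}}.$$

(iv) *The data do not reveal $j$.* At a cost of $o(1)$ in total variation, we use (B.5) and $z(U)=\zeta$ for every observation. The second block of $X$ is then $N(0,\Gamma)$. It is jointly normal with $Y-X^\top\mathbf 1_{S_0}$, which has variance one. Their covariance is $-\kappa\Gamma\gamma_j+\kappa\ell_j=0$. Their joint law is therefore free of $j$. It remains to make the first block independent of the $\zeta_i$.

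Replace the lattice variables $\xi_1,\dots,\xi_n$, one at a time, by independent standard normal variables. At the $i$th replacement, condition on all cubes, all $\zeta$'s, all $m_Q$, the other $\xi$'s, and the first blocks of the other observations. Let $Q$ be the cube of observation $i$. Let $W$ be the sum of $\xi_{i'}^2$ over the other observations in $Q$. Then $W\le2nh^q\lambda^2$, except with probability $o(n^{-2})$.

The conditional law of $w_Q$ is $N(\mu,\sigma_1^2I)$, where $\sigma_1^2=\sigma_0^2/(1+\sigma_0^2W)$. Given $W$, the vector $\mu$ is $N\{0,(\sigma_0^2-\sigma_1^2)I\}$, and $\sigma_0^2-\sigma_1^2\le\sigma_0^4W$. When $W\le2nh^q\lambda^2$, (B.6) gives
$$d_1\sigma_1^4\le1/16,\qquad E\{\exp(\|\mu\|^2)\mid W\}\le C.$$
Given $\xi_i$ as well, the first block of observation $i$ is $N\{m_Q+\xi_i\mu,(1+\sigma_1^2\xi_i^2)I\}$. By Lemma A.5, the replacement changes the law of the data by $O(n^{-6})+o(n^{-2})$.

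After all $n$ replacements, the total change is $o(1)$. The first block is now independent of the second block and the responses, and its law is free of $j$. This completes the proof. $\square$
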